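# A SHORT PROOF OF SERFLING'S INEQUALITY FOR SAMPLING WITHOUT REPLACEMENT

Claude

*Autonomous unpublished manuscript*

Serfling (1974) bounded the moment generating function of the sum of $n$ values drawn without replacement from $N$ values in a given interval, with the correction factor $1-(n-1)/N$. A short proof of this bound is given, with the same constant. Each observation is conditioned on all the others, and the correction factor emerges from a one-line identity. The martingale, the iteration and the series estimate of the known proof are not needed. The exponential probability inequality follows at once.

A separate argument shows that $(n-1)/N$ may be replaced by $(n-1)/(N-1)$, which answers a question of Serfling. For even $N$ the resulting bound on the moment generating function has the best possible constant.

*Key words and phrases.* Serfling's inequality, sampling without replacement, moment generating function, sampling fraction.

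## 1. Introduction and key results

Let $x_1,\dots,x_N$, $N\ge 2$, be numbers in an interval $[a,b]$, $a<b$, with mean $\mu$. Let $(I_1,\dots,I_N)$ be a uniformly random permutation of $\{1,\dots,N\}$ and put $X_i=x_{I_i}$. For $1\le n\le N$, the variables $X_1,\dots,X_n$ form a sample without replacement, with sum $S_n$. Two versions of the sampling fraction will occur,

$$f_n^*=\frac{n-1}{N},\qquad f_n=\frac{n-1}{N-1}.$$

The quantities to be bounded are

$$M_n(h)=E\,e^{h(S_n-n\mu)},\qquad P_n(t)=P[S_n-n\mu\ge nt],$$

and, when $n<N$,

$$U_n(t)=P\left[\max_{1\le k\le n}\frac{S_k-k\mu}{N-k}\ge\frac{nt}{N-n}\right].$$

The main theorem of Serfling (1974), his Theorem 2.2, asserts that

$$M_n(h)\le\exp\left[\tfrac18h^2n(1-f_n^*)(b-a)^2\right],\qquad h>0. \tag{1.1}$$

Our purpose is to give a simpler proof of (1.1), and hence of its well-known consequence:

**COROLLARY 1.1.** *For $1\le n\le N$ and $t>0$,*

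$$P_n(t)\le\exp\left[-\frac{2nt^2}{(1-f_n^*)(b-a)^2}\right]. \tag{1.2}$$

*If $n<N$, the same bound holds for $U_n(t)$.*

Hoeffding (1963) had obtained the bound for $P_n(t)$ without the factor $1-f_n^*$. The simplest earlier proof of (1.1) known to us is Serfling's own, in the streamlined form of Bardenet and Maillard (2015, Proposition 2.2); see also Lee and Kim (2026, Lemma 4). It introduces the martingale $(S_k-k\mu)/(N-k)$, applies Hoeffding's lemma to each increment with its own weight, and iterates. A further lemma on sums of inverse squares is then needed to show that

$$\sum_{k=1}^n\left(\frac{N-n}{N-k}\right)^2\le n(1-f_n^*). \tag{1.3}$$

Sambale and Sinulis (2020) take another route, through concentration on the multislice, and reach a slightly worse constant.

The proof in Section 2 dispenses with all of these steps. The textbook proof of Hoeffding's lemma, for a *single* bounded variable, consists of bounding a variance and integrating twice. We insert one linear identity between the two integrations, and the result is (1.1). The factor $1-f_n^*$ is the exact coefficient in that identity, so there is nothing like (1.3) to estimate. The closest precedent is the method of Chatterjee (2005, 2007), which is discussed after the proof.

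Serfling asked whether (1.2) holds with $f_n$, the fraction that appears in the variance of $S_n$. Greene and Wellner (2017) record the question as open, and we have not found a later solution. An independent argument in Section 3 gives

**COROLLARY 1.2.** *For $1\le n<N$ and $t>0$,*

$$P_n(t)\le U_n(t)\le\exp\left[-\frac{2nt^2}{(1-f_n)(b-a)^2}\right]. \tag{1.4}$$

Section 4 contains an application, and Section 5 concerns sharpness. Serfling's paper also has inequalities of Hájek–Rényi type, deduced directly from a martingale inequality of Chow. They are unrelated to (1.1) and are not treated here.

## 2. The moment generating function

We need one lemma. It is the first half of the usual proof of Hoeffding's lemma (Boucheron, Lugosi and Massart (2013), Lemma 2.2).

**LEMMA 2.1.** *If $a\le Z\le b$ and $h\ge0$, then*

$$E[(Z-EZ)e^{hZ}]\le\tfrac14h(b-a)^2\,E\,e^{hZ}. \tag{2.1}$$

PROOF. Put $g(s)=E[Ze^{sZ}]/E[e^{sZ}]$. Then $g'(s)$ is the variance of $Z$ when its law is reweighted in proportion to $e^{sZ}$. This is at most $\frac14(b-a)^2$, because $Z$ lies within $\frac12(b-a)$ of the midpoint of $[a,b]$. Hence $g(h)-g(0)\le\frac14h(b-a)^2$, which is (2.1). □

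**THEOREM 2.1** (Serfling). *Inequality (1.1) holds for $1\le n\le N$ and $h>0$.*

PROOF. Translate the population so that $\mu=0$, and fix $i\le n$. Given the other $n-1$ draws of the sample, $X_i$ is a uniform choice from the remaining $N-n+1$ values, whose total is $X_i-S_n$. Its conditional mean is therefore $\mu_i=(X_i-S_n)/(N-n+1)$. Summing over $i$,

$$\sum_{i=1}^n(X_i-\mu_i)=S_n+\frac{(n-1)S_n}{N-n+1}=\frac{S_n}{1-f_n^*}. \tag{2.2}$$

Apply Lemma 2.1 to $X_i$, conditionally on the other draws. Multiply by $e^{h(S_n-X_i)}$, which those draws determine, and take expectations. This gives $E[(X_i-\mu_i)e^{hS_n}]\le\frac14h(b-a)^2M_n(h)$. So, by (2.2),

$$M_n'(h)=E[S_ne^{hS_n}]\le\tfrac14hn(1-f_n^*)(b-a)^2M_n(h). \tag{2.3}$$

Divide by $M_n(h)$ and integrate from $0$, where $M_n(0)=1$. □

REMARK. Passing from a linear identity to an inequality of the form $M'(h)\le ChM(h)$ is the idea of Chatterjee (2005, Theorem 3.3; 2007). In his setting, (2.2) is Stein's regression condition for the exchangeable pair obtained by redrawing one randomly chosen observation. His theorem, used with the fact that a redraw changes $S_n$ by at most $b-a$, gives (1.1) with $\frac14$ in place of $\frac18$. The conditional use of Lemma 2.1 avoids this loss.

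PROOF OF COROLLARY 1.1. By Markov's inequality, $P_n(t)\le e^{-hnt}M_n(h)$. Insert (1.1) and take $h=4t/[(1-f_n^*)(b-a)^2]$ to obtain (1.2).

For the maximal version we follow Serfling. Let $n<N$ and $T_k=(S_k-k\mu)/(N-k)$. The conditional mean of $X_{k+1}-\mu$, given the first $k$ draws, is $-T_k$, so $T_1,\dots,T_n$ is a martingale. Doob's inequality states that $P[\max_{k\le n}Y_k\ge y]\le EY_n/y$ for a nonnegative submartingale $Y_k$ and $y>0$. With $Y_k=\exp[h(N-n)T_k]$ it gives $U_n(t)\le e^{-hnt}M_n(h)$, and the same choice of $h$ applies. □

## 3. The usual sampling fraction

The proof of (1.1) is complete, and we turn to the sharper statement. Here we bound $M_n'$ by means of a population with two fewer members.

**THEOREM 3.1.** *For $1\le n\le N$ and all real $h$,*

$$M_n(h)\le\exp\left[\tfrac18h^2n(1-f_n)(b-a)^2\right]. \tag{3.1}$$

PROOF. By an affine change of the population, including a reflection if necessary, we may take $[a,b]=[-1,1]$ and $h>0$. The claim is then

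$$M_n(h)\le e^{vh^2/2},\qquad v=\frac{n(N-n)}{N-1}.$$

The case $n=N$ is trivial, and the case $n=1$ is contained in Theorem 2.1. The case $n=N-1$ reduces to $n=1$ for the reflected population, since $S_{N-1}-(N-1)\mu=-(X_N-\mu)$. These cases cover $N\le3$. We proceed by induction on $N$, and may assume $2\le n\le N-2$.

Since $S_n-n\mu$ is linear in $(x_1,\dots,x_N)$ for each permutation, $M_n(h)$ is a convex function on the cube $[-1,1]^N$ and is greatest at a vertex. So we may assume that each $x_i$ is $\pm1$. We may also assume that both signs occur, since otherwise $M_n=1$.

From $S_n-n\mu=N^{-1}\sum_{i\le n<j}(X_i-X_j)$ and symmetry,

$$M_n'(h)=\frac{n(N-n)}{N}\,E\left[(X_1-X_N)e^{h(S_n-n\mu)}\right]. \tag{3.2}$$

Only the events $(X_1,X_N)=(1,-1)$ and $(X_1,X_N)=(-1,1)$ contribute. Each has probability $N(1-\mu^2)/[4(N-1)]$. Given either event, $X_2,\dots,X_n$ is a sample of size $n-1$ from the population with one $+1$ and one $-1$ deleted, whose mean is $N\mu/(N-2)$. Let $\widetilde T$ be the centered sum of such a sample and $\widetilde M$ its moment generating function. On these events

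$$S_n-n\mu=X_1+\widetilde T+\alpha\mu,\qquad \alpha=\frac{2n-N}{N-2},$$

and (3.2) becomes

$$M_n'(h)=v\,(1-\mu^2)e^{\alpha\mu h}\,\sinh(h)\,\widetilde M(h). \tag{3.3}$$

The factors following $v$ satisfy

$$(1-\mu^2)e^{\alpha\mu h}\le e^{\alpha\mu h-\mu^2}\le e^{\alpha^2h^2/4},\qquad \sinh h\le he^{h^2/6},\qquad \widetilde M(h)\le e^{\tilde vh^2/2}, \tag{3.4}$$

where $\tilde v=(n-1)(N-n-1)/(N-3)$. The second bound follows from the power series, since $(2k+1)!\ge6^kk!$. The third is the induction hypothesis.

With $d=2n-N$ we have

$$4v=N+1-\frac{d^2-1}{N-1},\qquad 4\tilde v=N-1-\frac{d^2-1}{N-3}.$$

Because $3\le(N-1)(N-3)\le(N-2)^2$ for $N\ge4$,

$$v-\tilde v=\frac12+\frac{d^2-1}{2(N-1)(N-3)}\ge\frac13+\frac{\alpha^2}{2}. \tag{3.5}$$

Together, (3.3), (3.4) and (3.5) give $M_n'(h)\le vh\,e^{vh^2/2}$ for every $h>0$. Integration from $0$ completes the induction. □

The reduction to two-valued populations is standard; see Greene and Wellner (2017), who build on work of Kemperman, and Lee and Kim (2026). Identity (3.3) is a form of the classical differentiation formula for hypergeometric polynomials. Its derivation resembles the zero bias construction of Goldstein and Reinert (1997).

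PROOF OF COROLLARY 1.2. The inequality $P_n(t)\le U_n(t)$ is immediate, and $U_n(t)\le e^{-hnt}M_n(h)$ was shown in Section 2. Insert (3.1) and take $h=4t/[(1-f_n)(b-a)^2]$. □

## 4. An application to exchangeable variables

Let $C_N$ be the least constant for which

$$E\exp\left[\sum_{i=1}^Nw_i(Y_i-\bar Y)\right]\le\exp\left[\tfrac12C_N\sum_{i=1}^N(w_i-\bar w)^2\right]$$

holds for all real $w_1,\dots,w_N$ and all exchangeable $Y_1,\dots,Y_N$ in $[-1,1]$. Here the bars denote averages.

Lee and Kim (2026, Theorem 1 and Proposition 1) prove that $C_N\le1+3/(2N)+O(N^{-2})$, and that $C_N$ is at least $N/(N-1)$ for even $N$ and at least $(N+1)/N$ for odd $N$. They leave the coefficient of $1/N$ open. They also show (Remark 1) that $C_N$ is the supremum of

$$\frac{8N\log M_n(h)}{n(N-n)h^2}$$

over $1\le n<N$, $h\ne0$, and nonconstant populations of $N$ zeros and ones.

By (3.1), this ratio never exceeds $N/(N-1)$. Combined with their results, this gives $C_N=N/(N-1)$ for even $N$, and $C_N=1+1/N+O(N^{-2})$ in general.

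## 5. Sharpness and open questions

If the population has variance $\sigma^2$, then $S_n$ has variance $n(1-f_n)\sigma^2$, so that

$$\log M_n(h)=\tfrac12h^2n(1-f_n)\sigma^2+O(h^3),\qquad h\to0.$$

Divide the population as evenly as possible between $a$ and $b$. For even $N$ this gives $\sigma^2=\frac14(b-a)^2$. Hence, for even $N$ and every $n$, the coefficient of $h^2$ in (3.1) cannot be reduced. For odd $N$ it gives $\sigma^2=\frac14(1-N^{-2})(b-a)^2$, so the coefficient can be reduced at most by the factor $1-N^{-2}$.

We have not determined the best coefficient for odd $N$. Nor do we know whether Theorem 3.1 has a proof without induction, in the manner of Section 2.
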